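# NO RING SHEPHERDS THEM ALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning the coefficient system of persistent cohomology separates graphs that fixed coefficients cannot. We ask how far this idea can go. We allow stalks that are arbitrary modules over an arbitrary ring, cells indexed by $k$-tuples of vertices, and any number of layers, each writing its cohomological output back to $r$-tuples. We prove that there are non-isomorphic graphs on $2^{O(r)}k$ vertices that no such network separates. For features on nodes, edges or cells of bounded size, the order $k$ must therefore be linear in the number of vertices, even on graphs of bounded degree. This is optimal, and it extends the Cai–Fürer–Immerman theorem from counting to learned coefficients over all rings at once. Order $n^{1-\varepsilon}$ remains necessary when $r$ is a small multiple of $\log n$. The proof stores a sign in two characteristics, protects it with a quantum error-correcting code, and glues the resulting local isomorphisms into one unimodular integer matrix.

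## 1 INTRODUCTION

The expressive power of graph neural networks is usually measured by the Weisfeiler–Leman (WL) hierarchy (Xu et al., 2019; Morris et al., 2019). The limit of that hierarchy is known: separating all graphs on $n$ vertices requires order $\Omega(n)$ (Cai et al., 1992). Topological descriptors offer another route (Horn et al., 2022). ShePHerD (Anonymous, 2027) identifies their fixed *coefficient system* as an avoidable restriction. It replaces that system by a cellular sheaf computed from the graph, and separates strongly regular graphs on which folklore 2-WL fails.

ShePHerD still uses real stalks, orthogonal maps and the graph itself as the cell complex. If these restrictions are also removed, does learning the coefficients yield a complete invariant? The classical obstruction no longer applies, since linear algebra over $\mathbb F_2$ separates the graphs of Cai et al. (1992) at constant order. There are harder graphs that defeat every field (Lichter, 2021; Dawar et al., 2021), but integer coefficients separate those (Ó Conghaile, 2022). Beyond the integers lie number rings and noncommutative rings, whose modules need not be determined one prime at a time.

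Our main result is that *one pair of graphs defeats all rings simultaneously, up to linear order*. We first show that the power of all coefficient systems is exactly simultaneous similarity over $\mathbb Z$ of certain $0/1$ matrices. We then construct graphs for which these matrices stay similar through any number of layers.

Each graph stores one vector twice, once modulo 3 and once modulo 5. The copies agree in the first graph and differ by a sign in the second. A symmetry moves the disagreement from one prime to the other, so neither prime can see it. This symmetry must survive the marking of any $r$ vertices, which we arrange with a triangular group and a stabilizer code. It must also turn two local isomorphisms into a global one. For that we make it the central involution of a dihedral group and use a unit of the integral group ring. Table 1 lists the results.

Table 1: Overview of the results.

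| Result | Reference |
|---|---|
| All coefficient systems together equal similarity over $\mathbb Z$ | Proposition 3.2 |
| The sheaf test covers both connections of ShePHerD | Proposition 3.4 |
| Indistinguishable graphs on $2^{O(r)}k$ vertices | Theorem 3.5 |
| Linear order is necessary, even at bounded degree | Corollary 3.6 |

**Related work.** The closest framework is the invertible-map test of Dawar and Holm (2017), which refines colors by similarity over fields. Dawar et al. (2021), building on Lichter (2021), proved that no fixed order of it decides isomorphism. Their bound is sub-logarithmic and concerns fields only. Berkholz and Grohe (2017) played two primes against each other to obtain a linear lower bound for one hierarchy of integer linear systems, with no iterated refinement. Ó Conghaile (2022) introduced an iterated test based on integer solvability. Gkantzounis (2026) showed that it separates the Berkholz–Grohe graphs at width two, but that no fixed width decides isomorphism. Our theorem concerns every isomorphism invariant of modules over every ring, and is tight in the order.

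We borrow several ideas. The use of two primes is from Berkholz and Grohe (2017), and flows on an expander are from Cai et al. (1992). Lemma B.3 is a form of the coprime-characteristic argument of Dawar et al. (2019). The stored vector is a CSS state (Calderbank and Shor, 1996; Steane, 1996), to which we apply the cleaning argument of Bravyi and Terhal (2009). Passing from local to global isomorphisms of lattices is a classical theme; see Scott (1993) for permutation modules.

## 2 BACKGROUND

We fix notation and recall sheaves, persistence and the WL tests.

**Notation.** Graphs are finite and simple. Rings are associative with unit, and modules are left modules. We write $[m]=\{1,\dots,m\}$, and $\bar x\bar y$ for the concatenation of tuples. An integer matrix is *unimodular* if it has an integer inverse. A group acting on a set acts on functions by $(gf)(x)=f(g^{-1}x)$.

### 2.1 Cellular Sheaves

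A cellular sheaf over a ring $R$ assigns an $R$-module to each cell and a linear map to each incidence. The direct sums of the stalks form a cochain complex with coboundary $\delta$ and cohomology $\ker\delta/\operatorname{im}\delta$. For Euclidean stalks, $\delta^\top\delta$ is the sheaf Laplacian (Hansen and Ghrist, 2019). In a learned sheaf, the maps are functions of the features of the incident cells (Bodnar et al., 2022).

### 2.2 Persistent Cohomology

A filtration gives one cochain complex per level, with restriction maps between levels. Persistent cohomology and Laplacian spectra are obtained from these modules and maps through compositions, kernels, images and quotients. They therefore depend only on the isomorphism class of a *diagram* of modules. An isomorphism of diagrams is a family of module isomorphisms commuting with every arrow.

### 2.3 Weisfeiler–Leman tests

Fix $k\ge2$. The initial color $c^{(0)}(\bar w)$ of $\bar w\in V^k$ records the equalities and adjacencies among its entries. All our colorings refine $c^{(0)}$. Given a coloring $c$, the *type* of a tuple $\bar z$ of any length $m$ is

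$$\operatorname{tp}(\bar z)=\big(c(z_{i_1},\dots,z_{i_k})\big)_{i_1,\dots,i_k\in[m]}.$$

Folklore $k$-WL repeatedly refines the color of $\bar w$ by the multiset of types $\operatorname{tp}(\bar wv)$, $v\in V$. For $k=2$, the stable color of $(u,v)$ determines the number of walks from $u$ to $v$ with any prescribed sequence of stable pair colors.

## 3 THE LIMITS OF LEARNED COEFFICIENT SYSTEMS

We define a general class of coefficient systems, reduce it to a single test, and state the lower bound. Proofs are in Appendices A and B.

### 3.1 Coefficient systems

We regard a coloring of $V^k$ as the current features. A tuple $\bar u$, the *root*, is the place where the descriptor will be stored.

**Definition 3.1.** A *stalk rule* over $R$ assigns an $R$-module $\mathcal F_\sigma$ to each type $\sigma$. On a rooted graph it gives

$$\mathcal F(G,\bar u)=\bigoplus_{\bar x\in V^k}\mathcal F_{\operatorname{tp}(\bar u\bar x)}.$$

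A *map rule* gives an $R$-linear map $\mathcal F(G,\bar u)\to\mathcal F'(G,\bar u)$ whose $(\bar x,\bar y)$ block is a function of $\operatorname{tp}(\bar u\bar x\bar y)$. A *coefficient system of order $k$* is a diagram of such rules. A *descriptor* is any function of the isomorphism class of the resulting diagram.

Stalks may have any size, and neither rules nor descriptors need be computable. The definition covers feature-conditioned sheaves on complexes whose cells have at most $k$ vertices and whose incidences are determined by types. Non-cells receive the zero stalk, and cochains are the kernel of the rule that compares reorderings of a cell. Coboundaries, their transposes and the restriction maps of a feature-conditioned filtration are also given by map rules.

For each type $\tau$, the *type matrix* $M_\tau(G,\bar u)$ is the $V^k\times V^k$ matrix with entry 1 where $\operatorname{tp}(\bar u\bar x\bar y)=\tau$ and 0 elsewhere. Two families $(M_\tau)$ and $(M'_\tau)$ are *similar over* $\mathbb K$ if some $T$, invertible over $\mathbb K$, satisfies $TM_\tau=M'_\tau T$ for all $\tau$. We write $[M(G,\bar u)]_{\mathbb K}$ for the similarity class.

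**Proposition 3.2.** *Let $\mathbb K$ be $\mathbb Z$ or $\mathbb Q$. Two rooted colored graphs give isomorphic diagrams for every coefficient system of order $k$ over every $\mathbb K$-algebra if and only if their type matrices are similar over $\mathbb K$.*

Every ring is a $\mathbb Z$-algebra, so the case $\mathbb K=\mathbb Z$ covers all coefficients.

### 3.2 The sheaf test

**Definition 3.3.** For $1\le r\le k$, the test $\mathrm{SH}(k,r)$ starts from $c^{(0)}$ and sets

$$c^{(t+1)}(\bar w)=\Big(c^{(t)}(\bar w),\ [M(G,\bar w)]_{\mathbb Q},\ [M(G,w_1\dots w_r)]_{\mathbb Z}\Big),\tag{1}$$

with types taken under $c^{(t)}$. It distinguishes two graphs if their multisets of colors differ in some round.

Consider a network whose layers update the feature of $\bar w$ using real descriptors rooted at $\bar w$ and descriptors over arbitrary rings rooted at $r$ of its vertices. By Proposition 3.2 and induction, its features are functions of the colors (1). The ring may change from layer to layer. Node and edge features correspond to $r=2$.

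Traces of type matrices count extensions of $\bar w$, so the test refines folklore $k$-WL. For $r=k$ it also refines the $k$-pebble invertible-map test over all fields, whose matrices are map rules. Its lowest level already determines the data from which ShePHerD is assembled.

**Proposition 3.4.** *Suppose $\mathrm{SH}(2,1)$ does not distinguish $G$ and $H$. Let the encoder and filtration be functions of the stable folklore 2-WL colors, and use either the feature-conditioned or the spectral connection of ShePHerD. Then some bijection $w\mapsto w'$ of the vertices preserves the vertex decorations and, at every level, the sheaf Laplacian spectrum of the component containing the vertex. The sheaf barcodes also agree.*

### 3.3 Expressive Power

**Theorem 3.5.** *There is a constant $\kappa$ with the following property. For all $k\ge2$ and $1\le r\le k$, there are non-isomorphic connected graphs $G$ and $H$, without attributes, that $\mathrm{SH}(k,r)$ does not distinguish. They have between $k$ and $2^{\kappa r}k$ vertices, and maximum degree at most $2^{\kappa r}$.*

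Taking $r$ constant, $r=\lfloor\varepsilon\log_2k/\kappa\rfloor$ and $r=k$ gives the following.

**Corollary 3.6.** *In each of these regimes, $\mathrm{SH}(k,r)$ fails on a pair of $n$-vertex graphs for infinitely many $n$:*

1. *$r$ is any constant and $k=\Omega(n)$, with graphs of bounded degree;*
2. *$r=\Omega_\varepsilon(\log n)$ and $k\ge n^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$;*
3. *$r=k=\Omega(\log n)$.*

The first bound is optimal up to a constant factor, because order $n$ identifies every graph. In that regime the cochain spaces may have exponential size, while the algorithm of Luks (1982) separates the same graphs in polynomial time.

## 4 THE INDISTINGUISHABLE PAIR

We now construct the graphs of Theorem 3.5. Put $h=1248r$, and let $\ell$ range over $\{3,5\}$.

### 4.1 A sign that no root can fix

Let $D$ be the dihedral group of order 8 formed by the signed $2\times2$ permutation matrices. Its elements are $\pm\mathsf X^\alpha\mathsf Z^\beta$, where $\mathsf X$ swaps $e_0,e_1$ and $\mathsf Z=\operatorname{diag}(1,-1)$.

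Let $P_\ell=(\mathbb F_\ell^2)^h$, with *points* $x=(x_1,\dots,x_h)$ split into $h$ blocks. Let $P_\ell^{j}$ be the subspace where the first $j$ blocks vanish. Elements of the dual $P_\ell^*$ are *covectors*.

Let $Q$ be the group of pairs of block lower triangular matrices, one over $\mathbb F_3$ and one over $\mathbb F_5$, whose diagonal blocks are the reductions of the same $g_1,\dots,g_h\in D$. It acts on points and covectors. It also acts on $(\mathbb Z^2)^{\otimes h}$ through $\lambda(g)=g_1\otimes\dots\otimes g_h$.

Choose a code $\mathcal C\le\mathbb F_2^h$ such that neither $\mathcal C$ nor $\mathcal C^\perp$ has a nonzero word of weight at most $h/16$. The kernel of a random $(h/2)\times h$ matrix works with positive probability. Indeed, there are at most $2^{0.34h}$ such words, and each lies in $\mathcal C\cup\mathcal C^\perp$ with probability at most $2^{1-h/2}$. Set

$$\psi=\sum_{\alpha\in\mathcal C}e_{\alpha_1}\otimes\dots\otimes e_{\alpha_h},\qquad\Psi=\lambda(Q)\psi.$$

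**Lemma 4.1.** *Let $Q_\Sigma$ be the pointwise stabilizer of a set $\Sigma$ of at most $h/16$ points and covectors.*

*(a) $Q_\Sigma$ is transitive on $\Psi$.*

*(b) $Q_\Sigma$ contains a copy of $D$ whose central involution $z$ has $\lambda(z)=-1$.*

### 4.2 Charges

We next store $\Psi$ in the cokernel of an invariant matrix whose indices involve only a few points and covectors. Let $\zeta$ be a primitive $\ell$-th root of unity, $\pi=\zeta-1$, and $R_\ell=\mathbb Z[\zeta]/(\pi^h)$. This is a local ring of order $\ell^h$ with residue field $\mathbb F_\ell$. Put $J_\ell=\{0,\dots,h-1\}\times P_\ell\times P_\ell^*$, and define a $P_\ell\times J_\ell$ matrix over $R_\ell$ by

$$A_\ell\big(x,(j,x',\xi)\big)=\pi^j\,\mathbf 1[x-x'\in P_\ell^j]\,\zeta^{\xi(x)}.$$

It is $Q$-invariant. Let $B_\ell$ be its column span in $C_\ell=R_\ell^{P_\ell}$. Write $C=C_3\oplus C_5$, $B=B_3\oplus B_5$ and $A=A_3\oplus A_5$. We call elements of $C$ *charges*. For $\phi\in(\mathbb Z^2)^{\otimes h}$, define $q_\ell(\phi)\in C_\ell$ by

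$$q_\ell(\phi)(x)=\pi^{h-1}\langle\phi,x_1\otimes\dots\otimes x_h\rangle.$$

This makes sense because $\pi^{h-1}t$ depends only on $t$ modulo $\pi$.

**Lemma 4.2.** *For $g\in Q$ we have $g\,q_\ell(\phi)\equiv q_\ell(\lambda(g)\phi)\pmod{B_\ell}$. Moreover, $q_\ell(\phi)\in B_\ell$ if and only if $\phi\equiv0\pmod\ell$.*

Write $q(\phi,\phi')=(q_3(\phi),q_5(\phi'))$. A charge is *admissible* if it lies in $q(\phi,\pm\phi)+B$ for some $\phi\in\Psi$. By Lemma 4.2, $Q$ preserves admissibility.

### 4.3 The graphs

**Equations.** For each $\ell$, form a rooted tree with leaf set $J_\ell\sqcup\{1,2,3\}$ as follows. The space $P_\ell\times P_\ell^*$ has a $Q$-invariant flag with quotients of order $\ell^2$. For each $j$, the cosets of the members of this flag form a tree with leaves $\{j\}\times P_\ell\times P_\ell^*$. Join these $h$ trees and the three extra leaves, the *ports*, by a binary tree. Then $Q$ acts on the whole tree, fixing its top part, and every node has at most 25 children.

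Take $R_\ell$-valued variables $y_\nu$ for $\nu\in J_\ell$, and $s_{x,\nu}$ for each $x\in P_\ell$ and each node $\nu$. Impose

$$s_{x,\nu}=A_\ell(x,\nu)\,y_\nu\quad(\nu\in J_\ell),\qquad s_{x,\nu}=\sum_{\mu\text{ child of }\nu}s_{x,\mu}\quad(\nu\text{ not a leaf}).\tag{2}$$

The group $Q$ permutes these equations, and each has at most 26 variables. Let $N_0$ be the additive group of solutions for both primes together. A solution $n$ is freely specified by $y$ and its port values $f_1,f_2,f_3\in C$. Its value at the tops of the trees is

$$\partial n=Ay+f_1+f_2+f_3\in C.\tag{3}$$

**The tile.** The *atoms* are a hub $*$, all points, all covectors, and all pairs $(s,t)$ of a variable $s$ and a value $t$ in its ring. The group $\Pi_0=N_0\rtimes Q$ acts on atoms. Here $g(s,t)=(gs,t)$ and $n(s,t)=(s,t+n(s))$, while $N_0$ fixes points and covectors and both groups fix the hub.

The *core vertices* are the atoms and the pairs $(\bar v,i)$, where $\bar v$ is a 26-tuple of atoms and $i\in[26]$. Join $(\bar v,i)$ to $v_i$ and, for $i<26$, to $(\bar v,i+1)$. Number the $\Pi_0$-orbits of core vertices $1,2,\dots$, and attach $o$ numbered pendant vertices to each core vertex in orbit $o$. The result is the *tile*. It is connected, has $2^{O(h)}$ vertices, and carries an action of $\Pi_0$.

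Every variable has a *support*: two points and a covector such that every $g\in Q$ fixing them fixes the variable. For $s_{x,\nu}$, take $x$ and a representative of the coset $\nu$, padding with zeros where needed. Hence any $r$ vertices of the tile are fixed by some $Q_\Sigma$ with $|\Sigma|\le3\cdot26r=h/16$.

**The expander.** For every $j\ge0$ there is a cubic bipartite graph on $6\cdot2^j$ vertices with second eigenvalue at most $2\sqrt2$ (Marcus et al., 2015). Choose such a graph $\Lambda$ on $[L]$ with $200k\le L\le400k$. Split its edges into three perfect matchings $\sigma_1,\sigma_2,\sigma_3$. We call its vertices *sites*.

By the eigenvalue bound, every nonempty set $S$ of at most $L/2$ sites has more than $|S|/12$ outgoing edges. So if $|U|\le5k$, then $\Lambda-U$ has a component $\operatorname{Big}(U)$ with more than $L/2$ sites. Otherwise $3|U|>(L-|U|)/12$, which is false. Note that $U\subseteq U'$ implies $\operatorname{Big}(U')\subseteq\operatorname{Big}(U)$.

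**Assembly.** Given charges $\mathbf b=(b_a)_{a\in[L]}$, place a tile at each site and add three kinds of edges:

- each point at $a$ is joined to the same point at $\sigma_ia$, for $i=1,2,3$;
- each port atom $(s_{x,i},t)$ at $a$ is joined to $(s_{x,i},-t)$ at $\sigma_ia$;
- the hub at $a$ is joined to the atoms $(s_{x,\mathrm{top}},b_a(x))$ at $a$.

Call this graph $\Gamma(\mathbf b)$. All these graphs share one vertex set $V$, are connected, and satisfy the size and degree bounds of Theorem 3.5.

**Lemma 4.3.** *If $\Gamma(\mathbf b)\cong\Gamma(\mathbf b')$, then $\sum_ab'_a\equiv g\sum_ab_a\pmod B$ for some $g\in Q$.*

Let $b\mathbf 1_a$ denote charge $b$ at site $a$ and zero elsewhere, and put $\Gamma_a(b)=\Gamma(b\mathbf 1_a)$. Our pair is

$$G=\Gamma_1\big(q(\psi,\psi)\big),\qquad H=\Gamma_1\big(q(\psi,-\psi)\big).\tag{4}$$

## 5 CONCLUSION

Learned coefficients can solve linear systems that no fixed WL level detects. In the worst case, however, they do not lower the order needed to separate all graphs by more than a constant factor, as long as their output is stored on cells of bounded size. This holds for every ring, every stalk dimension and every depth, with the same pair of graphs.

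**Limitations and future work.** The constant $\kappa$ is very large, so the construction is not a practical benchmark. The size is exponential in $r$, and we do not know whether $\mathrm{SH}(k,k)$ is complete for polylogarithmic $k$. Finally, the theorem concerns coefficients built from features. A connection that is only required to be compatible with isomorphisms could be computed from a canonical form, and lies outside its scope.

## A COEFFICIENT SYSTEMS AND TYPE MATRICES

### A.1 Reduction to similarity

*Proof of Proposition 3.2.* Let $V_\sigma$ be the set of $\bar x$ with $\operatorname{tp}(\bar u\bar x)=\sigma$. Since types record equalities, the coordinate projection onto $V_\sigma$ is a type matrix. A similarity $T$ therefore restricts to isomorphisms $T_\sigma:\mathbb K^{V_\sigma}\to\mathbb K^{V'_\sigma}$. A stalk rule gives the module $\bigoplus_\sigma\mathcal F_\sigma\otimes_{\mathbb K}\mathbb K^{V_\sigma}$, and a map rule gives a map $\sum_\tau f_\tau\otimes M_\tau$. Thus the isomorphisms $\bigoplus_\sigma\mathrm{id}\otimes T_\sigma$ commute with every arrow.

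Conversely, let $R=\mathbb K\langle X_\tau\rangle$ be the free algebra on the types occurring in either graph. Consider the map of free $R$-modules

$$e_{\tau,\bar y}\longmapsto X_\tau e_{\bar y}-\sum_{\bar x}M_\tau(\bar x,\bar y)\,e_{\bar x}.$$

It is given by a map rule. Its cokernel is $\mathbb K^{V^k}$ with $X_\tau$ acting as $M_\tau$. An $R$-isomorphism of the two cokernels is a similarity over $\mathbb K$. □

### A.2 Recovery of ShePHerD

*Proof of Proposition 3.4.* Take $t$ so large that $c^{(t)}$ refines stable folklore 2-WL on both graphs. Match vertices with equal $c^{(t+1)}(w,w)$. The decorations of $w$ are its filtration value and the least filtration value of an incident edge, and this color determines both. At any level, $c^{(t)}(w,u)$ determines whether $u$ is in the component of $w$.

For the feature-conditioned connection, the Laplacian of that component is therefore a map rule rooted at $w$, and Proposition 3.2 applies.

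For the spectral connection, the stalk is a sum of eigenspaces of the graph Laplacian. Let $\Omega$ be the orthogonal projector onto it and put $p_u=\Omega e_u$. The two graphs are cospectral, and each eigenprojector is the same polynomial in their Laplacians. Its entries are thus the same function of the pair colors in both. The selection rule reads only eigenvalues, multiplicities and such entries, so it selects corresponding eigenspaces.

Inside $\mathbb R^V$, the transport along $uv$ is $\Omega+Y+Y^2$, where

$$Y=\frac{p_vp_u^\top-p_up_v^\top}{\sqrt{\Omega_{uu}\Omega_{vv}-\Omega_{uv}^2}}.$$

Its $(x,y)$ entry depends only on entries of $\Omega$ indexed by $u,v,x,y$. The component Laplacian, extended by zero, is hence a map rule on $\mathbb R^{V^2}$. So the nonzero spectra agree. The component sizes and stalk dimensions agree too, which fixes the multiplicity of zero.

Summing over components gives equal dimensions of $H^0$ at every level, and the Euler characteristic gives the same for $H^1$. In an edge filtration, restriction is injective on $H^0$ and surjective on $H^1$, so these dimensions determine the barcodes. □

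## B THE LOWER BOUND

### B.1 Cleaning

*Proof of Lemma 4.1.* Call a block *bad* if, for some $\ell$, one of the following holds:

- one of its coordinates, as a function on $\Sigma\cap P_\ell$, is not a combination of coordinates of earlier blocks;
- one of its basis vectors, as a function on $\Sigma\cap P_\ell^*$, is not a combination of basis vectors of later blocks.

Each occurrence increases a rank, so at most $|\Sigma|$ blocks are bad.Fix $\ell$. For each coordinate of a good block, there is a covector that vanishes on $\Sigma\cap P_\ell$ and equals this coordinate plus earlier blocks. Let these be the rows of a matrix $\mathsf W$. There is likewise a vector that is annihilated by $\Sigma\cap P^*_\ell$ and equals the corresponding basis vector plus later blocks. Let these be the columns of $\mathsf U$.

The product $\mathsf{WU}$ is block lower unitriangular. Replacing $\mathsf W$ by $(\mathsf{WU})^{-1}\mathsf W$ keeps the stated form of its rows and gives $\mathsf{WU}=I$. For a block diagonal matrix $m$ with one element of $D$ per good block, put

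$$\iota(m)=I+\mathsf U(m-I)\mathsf W.$$

This is multiplicative in $m$, fixes the points and covectors of $\Sigma$, and is block lower triangular. Its diagonal agrees with $m$ on good blocks and is the identity on bad blocks. Using both primes gives an injective homomorphism $\iota$ into $Q_\Sigma$. Its restriction to one good block proves (b).

For (a), write $\phi\in\Psi$ as $\pm\mathsf X^\alpha\mathsf Z^\beta\psi$ with $\alpha,\beta\in\mathbb F_2^h$, the operators acting factorwise. Neither $\mathcal C$ nor $\mathcal C^\perp$ has a nonzero word supported on the bad positions. By duality, each code realizes every pattern on those positions. Choose $\alpha'\in\mathcal C$ and $\beta'\in\mathcal C^\perp$ agreeing there with $\alpha$ and $\beta$. Both $\mathsf X^{\alpha'}$ and $\mathsf Z^{\beta'}$ fix $\psi$, so

$$\phi=\pm\mathsf X^{\alpha+\alpha'}\mathsf Z^{\beta+\beta'}\psi.$$

Placing the sign in a good block gives $\phi=\lambda(\iota(m))\psi$ for some $m$. □

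### B.2 The stored vector

*Proof of Lemma 4.2.* For $t\in\mathbb F_\ell$ put $\theta(t)=(\zeta^t-1)/\pi\in\mathbb Z[\zeta]$, so that $\theta(t)\equiv t\pmod\pi$. For $\alpha\in\{0,\dots,\ell-1\}^{2h}$, let $\theta^\alpha$ be the product of the corresponding powers of $\theta$ applied to the $2h$ coordinates. Modulo $\pi$ these are the reduced monomials. As $R_\ell$ is local, they form a basis of $C_\ell$.

Since $\zeta^t=1+\pi\theta(t)$, the characters of $\mathbb F_\ell$ have the same span as $1,\pi\theta,\dots,\pi^{\ell-1}\theta^{\ell-1}$. The columns of $A_\ell$ with index $j$ span $\pi^j$ times all products of a function of the first $j$ blocks and a character of the others. Hence

$$B_\ell=\bigoplus_\alpha\pi^{e(\alpha)}R_\ell\,\theta^\alpha,\qquad e(\alpha)=\min_{0\le j<h}\big(j+\deg_{>j}\alpha\big),\tag{5}$$

where $\deg_{>j}$ is the total degree in the blocks after $j$. A monomial of degree one in every block has $e(\alpha)=h$, and $\pi^h=0$. This proves the second claim.

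For the first, expand $q_\ell(\phi)(g^{-1}x)$. The diagonal blocks are orthogonal, so the terms using only these blocks sum to $q_\ell(\lambda(g)\phi)(x)$. Every other term is a multiple of $\pi^{h-1}$ times a product of $h$ coordinates. In this product the $i$-th factor comes from a block at most $i$, and for some $i_0$ it comes from a block before $i_0$.

With $j=i_0-1$, at most $h-i_0$ factors lie in blocks after $j$. Reducing exponents by $t^\ell=t$ can only lower this number. So $e(\alpha)\le h-1$, and the term lies in $B_\ell$ by (5). □

### B.3 Non-isomorphism

**Lemma B.1.** *A permutation $\vartheta$ of the atoms that preserves every $\Pi_0$-orbit of 26-tuples lies in $\Pi_0$.*

*Proof.* It preserves every invariant relation of arity at most 26. On $P_\ell$ it preserves addition and the subspaces $P_\ell^j$, so it is block lower triangular.

Consider the pairs in $P_3^{j-1}\times P_5^{j-1}$ whose $j$-th blocks are reductions of the same vector among $\pm e_0,\pm e_1$. This relation is invariant. Preserving it forces the $j$-th diagonal blocks to be reductions of one element of $D$. So $\vartheta$ agrees on points with some $g\in Q$. It also agrees with $g$ on covectors, since the pairing is preserved. We may therefore assume that $\vartheta$ fixes all points and covectors.

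Let $\bar p$ be a support of a variable $s$. In the invariant relation $\{(g\bar p,(gs,t)):g\in Q,\ t\in R_\ell\}$, the atoms paired with $\bar p$ are exactly those of the form $(s,t)$. So $\vartheta$ permutes these atoms. It preserves the relation of differing by any given ring element, so it acts on them as translation by some $n(s)$.

Finally, take an equation of (2), on variables $s_1,\dots,s_m$. The tuples $((gs_i,t_i))_i$, with $g\in Q$ and $(t_i)$ a solution of this equation, form an invariant relation. It contains $((s_i,0))_i$, hence also $((s_i,n(s_i)))_i$. Thus $n\in N_0$. □

*Proof of Lemma 4.3.* Core vertices have degree at least two. An isomorphism therefore preserves core vertices and, by counting pendant neighbors, their orbit numbers. Deleting all edges between atoms leaves the tiles as components. So the isomorphism maps the tile at each site $a$ to the tile at some site $\beta(a)$.

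The paths $(\bar v,1),\dots,(\bar v,26)$ show that it preserves the orbits of 26-tuples. By Lemma B.1 it acts on the atoms at $a$ as some $n_ag_a\in\Pi_0$. The edges between points force $g_a=g_{\sigma_ia}$, so all $g_a$ equal one $g$. The port edges force $f_i(n_a)=-f_i(n_{\sigma_ia})$. The hub edges give $b'_{\beta(a)}=gb_a+\partial n_a$. When we sum over $a$, the port values in (3) cancel and the claim follows. □

Suppose the graphs (4) were isomorphic. Lemmas 4.2 and 4.3 would give $g$ with $\lambda(g)\psi\equiv\psi\pmod3$ and $\lambda(g)\psi\equiv-\psi\pmod5$. All entries lie in $\{0,\pm1\}$, so both congruences would be equalities. This contradicts $\psi\ne0$. Hence $G\not\cong H$.

### B.4 Moving charges

Let $N$ be the abelian group of families $(n_a)\in N_0^L$ with $f_i(n_a)=-f_i(n_{\sigma_ia})$. It acts on $V$ tile by tile, and $Q$ acts on all tiles at once. Both preserve sites. By construction,

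$$n:\Gamma(\mathbf b)\to\Gamma(\mathbf b+\partial n),\qquad g:\Gamma(\mathbf b)\to\Gamma(g\mathbf b)\tag{6}$$

are isomorphisms.

For a walk $\omega$ from $a$ to $e$ in $\Lambda$ and a charge $d$, define $\omega^d\in N$ as follows. All $y$-values are zero. Each step from $v$ to $\sigma_iv$ adds $d$ to $f_i$ at $v$ and $-d$ to $f_i$ at $\sigma_iv$. Then

$$\partial\omega^d=d\mathbf 1_a-d\mathbf 1_e,\qquad\omega^{d+d'}=\omega^d+\omega^{d'},\qquad g\omega^dg^{-1}=\omega^{gd},$$

and $\omega^d$ fixes every tile off the walk pointwise.

For a tuple $\bar z$, write $\operatorname{Big}(\bar z)$ for $\operatorname{Big}$ of its set of sites. We will prove the following by induction on $t$.

> $(\mathrm I_t)$ For every $\bar w\in V^k$ and $a\in\operatorname{Big}(\bar w)$, the color $c^{(t)}(\bar w)$ in $\Gamma_a(b)$ is the same for all admissible $b$.

In Lemmas B.2–B.4 we assume $(\mathrm I_t)$ and take types under $c^{(t)}$.

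**Lemma B.2.** *Let $b$ and $b+d$ be admissible. Let $\bar z$ have length at most $3k$, let $e\in\operatorname{Big}(\bar z)$, and let $n\in N$ satisfy $\partial n=d\mathbf 1_a-d\mathbf 1_e$. Then $\bar z$ in $\Gamma_a(b)$ and $n\bar z$ in $\Gamma_a(b+d)$ have the same type.*

*Proof.* Choose $m\in N$ with $\partial m=b\mathbf 1_e-b\mathbf 1_a$. By (6), $m$ maps $(\Gamma_a(b),\bar z)$ to $(\Gamma_e(b),m\bar z)$. Likewise, $m-n$ maps $(\Gamma_a(b+d),n\bar z)$ to $(\Gamma_e(b+d),m\bar z)$. Apply $(\mathrm I_t)$ at site $e$ to each $k$-tuple of entries of $m\bar z$. □

### B.5 Similarity away from one prime

Fix a root $\bar u$ of length at most $k$ with set of sites $W$, and fix $a\in\operatorname{Big}(W)$. Abbreviate $M_\tau(b)=M_\tau(\Gamma_a(b),\bar u)$. We identify elements of $N$ and $Q$ with their permutation matrices on $V^k$.

**Lemma B.3.** *There is a homomorphism $d\mapsto S_d$ from $C$ to the invertible $V^k\times V^k$ matrices over $\mathbb Z[1/15]$ such that:*

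*(a) $S_d$ has entries in $\mathbb Z[1/\ell]$ when $d\in C_\ell$;*

*(b) $gS_dg^{-1}=S_{gd}$ for $g\in Q$;*

*(c) $S_dM_\tau(b)=M_\tau(b+d)S_d$ whenever $b$ and $b+d$ are admissible.*

*Proof.* **Idempotents.** List the sets of at most $k$ sites as $U_1,U_2,\dots$. Let $I_j$ be the projection onto the tuples whose set of sites is exactly $U_j$. Put $K_i=\operatorname{Big}(W\cup U_i)$.

Let $N_i^\ell$ be the group generated by the $\omega^d$ with $d\in C_\ell$ and $\omega$ a closed walk in $K_i$. It is an $\ell$-group normalized by $Q$. Its elements fix $\bar u$ and are automorphisms of every $\Gamma(\mathbf b)$. Let $O_i^\ell$ be the average of their permutation matrices, and set

$$E_i^\ell=O_i^\ell\prod_{j<i}(1-O_j^\ell).$$

For fixed $\ell$, these are mutually orthogonal idempotents over $\mathbb Z[1/\ell]$. They sum to $1-\prod_j(1-O_j^\ell)$, which equals 1 because $O_j^\ell I_j=I_j$ for every $j$. They commute with $N$, with $Q$, with each $I_j$ and with all $M_\tau(b)$.

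**Definition of $S_d$.** For each $i$, fix a walk in $\operatorname{Big}(W)$ from $a$ to a site of $K_i$. An *$(i,j)$-walk* is this walk followed by a walk inside $K_i$ that ends in $\operatorname{Big}(W\cup U_i\cup U_j)$. For $d\in C_\ell$ put

$$S_d=\sum_{i,j}\omega_{ij}^d\,E_i^\ell I_j,$$

where $\omega_{ij}$ is any $(i,j)$-walk.

The choice does not matter. Given two such walks $\omega,\omega'$, join their endpoints by a walk $\eta$ in $\operatorname{Big}(W\cup U_i\cup U_j)$. The element $\omega^d+\eta^d-\omega'^d$ of $N$ lies in $N_i^\ell$, so it acts trivially on the image of $E_i^\ell$. Also, $\eta^d$ acts trivially on the image of $I_j$.

For $d=(d_3,d_5)$ put $S_d=S_{d_3}S_{d_5}$. The homomorphism property, (a) and (b) follow from the properties of $\omega^d$ and of the idempotents.

**Intertwining.** Fix $i,i',j,j'$ and write $E=E_i^3E_{i'}^5$. The set $W\cup U_i\cup U_{i'}\cup U_j\cup U_{j'}$ has at most $5k$ sites. Choose a site $e$ in the big component of its complement.

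Take an $(i,j)$-walk $\omega$ and an $(i',j)$-walk $\omega'$, both ending at $e$. They are also $(i,j')$- and $(i',j')$-walks. So $S_d$ acts as the single element $n=\omega^{d_3}+\omega'^{d_5}\in N$ on the images of both $EI_j$ and $EI_{j'}$.

This element fixes $\bar u$, and $\partial n=d\mathbf 1_a-d\mathbf 1_e$. Applying Lemma B.2 to the tuples $\bar u\bar x\bar y$ gives

$$n\,I_{j'}M_\tau(b)I_j=I_{j'}M_\tau(b+d)I_j\,n.$$

Multiplying by $E$, we obtain

$$EI_{j'}\,S_dM_\tau(b)\,I_j=EI_{j'}\,M_\tau(b+d)S_d\,I_j.$$

Summing over $i,i',j,j'$ proves (c). □

### B.6 Gluing the two primes

**Lemma B.4.** *If $\bar u$ has length $r$, the families $(M_\tau(b))_\tau$ with $b$ admissible are all similar over $\mathbb Z$.*

*Proof.* Choose $\Sigma$ with $|\Sigma|\le h/16$ such that $Q_\Sigma$ fixes $\bar u$. Two operations on $b$ preserve the isomorphism class of $(\Gamma_a(b),\bar u)$. One is applying an element of $Q_\Sigma$. The other is adding an element of $B$, which is done by an element of $N$ supported at the site $a\notin W$.

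By Lemmas 4.1(a) and 4.2, these operations reduce every admissible charge to $q(\psi,\psi)$ or $q(\psi,-\psi)$. Take $z\in D\le Q_\Sigma$ from Lemma 4.1(b). It suffices to compare

$$b=(b_3,b_5)=q(\psi,\psi)\qquad\text{and}\qquad b'=(b_3,zb_5),$$

since $b'\equiv q(\psi,-\psi)\pmod B$.

Define a representation of $D$ by

$$\rho(g)=S_b\,g\,S_b^{-1}=S_{b-gb}\,g.$$

The matrix $g$ conjugates $M_\tau(b)$ to $M_\tau(gb)$. Since $gb$ is admissible, $S_{b-gb}$ conjugates it back. So $\rho(D)$ commutes with every $M_\tau(b)$.

Put $T_0=S_{b'-b}$. Then $T_0\rho(\gamma)$ is a similarity from $(M_\tau(b))$ to $(M_\tau(b'))$ for every unit $\gamma$ of $\mathbb Z[D]$. Two special cases are

$$T_0=S_{(0,\,zb_5-b_5)},\qquad T_0\rho(z)=S_{(b_3-zb_3,\,0)}\,z.$$

By Lemma B.3(a), the first is invertible over $\mathbb Z[1/5]$ and the second over $\mathbb Z[1/3]$.

Choose $m$ so that $15^m$ clears the denominators of $T_0\rho(g)$ and $\rho(g)T_0^{-1}$ for all $g\in D$. Lemma C.1 gives a unit $\gamma$ with

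$$\gamma^{\pm1}\equiv1\pmod{3^m},\qquad\gamma^{\pm1}\equiv z\pmod{5^m}.$$

Let $T=T_0\rho(\gamma)$. By the first congruence, $T-T_0$ has entries in $\mathbb Z[1/5]$. By the second, $T-T_0\rho(z)$ has entries in $\mathbb Z[1/3]$. Hence $T$ has entries in $\mathbb Z[1/5]\cap\mathbb Z[1/3]=\mathbb Z$. The same argument applies to $T^{-1}=\rho(\gamma^{-1})T_0^{-1}$, so $T$ is unimodular. □

### B.7 Indistinguishability

*Proof of Theorem 3.5.* The graphs (4) satisfy the size and degree bounds, and are non-isomorphic by Section B.3.

The statement $(\mathrm I_0)$ holds because the graphs $\Gamma_a(b)$ differ only inside the tile at $a$, which $\bar w$ avoids. Assume $(\mathrm I_t)$, and let $a\in\operatorname{Big}(\bar w)$. Each of the three entries of (1) is independent of the admissible charge:

- the first by $(\mathrm I_t)$;
- the second by Lemma B.3(c), with root $\bar w$;
- the third by Lemma B.4, since $a\in\operatorname{Big}(\bar w)\subseteq\operatorname{Big}(w_1\dots w_r)$.

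This proves $(\mathrm I_{t+1})$.

It remains to compare the multisets of colors. Let $d=q(\psi,-\psi)-q(\psi,\psi)$. For each set $U$ of at most $k$ sites, choose a walk $\omega_U$ from site 1 into $\operatorname{Big}(U)$. The element $\omega_U^d$ permutes the $k$-tuples whose set of sites is $U$. By Lemma B.2, it sends each such tuple in $G$ to a tuple of the same color in $H$, in every round. Together these permutations form a color-preserving bijection of $V^k$. Hence $\mathrm{SH}(k,r)$ does not distinguish $G$ and $H$. □

## C UNITS OF THE DIHEDRAL GROUP RING

**Lemma C.1.** *Let $z$ be the central involution of $D$. For every $m\ge1$ there is a unit $\gamma\in\mathbb Z[D]$ with $\gamma^{\pm1}\equiv1\pmod{3^m}$ and $\gamma^{\pm1}\equiv z\pmod{5^m}$.*

*Proof.* The four linear characters and the defining representation identify $\mathbb Q[D]$ with $\mathbb Q^4\times\operatorname{Mat}_2(\mathbb Q)$. Under this identification $z=(1,-I)$, and Fourier inversion gives

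$$(0,Y)=\tfrac14\sum_{g\in D}\operatorname{tr}(g^{-1}Y)\,g.\tag{7}$$

The reduction $SL_2(\mathbb Z)\to SL_2(\mathbb Z/(4\cdot15^m))$ is surjective. So there is $\Theta\in SL_2(\mathbb Z)$ with $\Theta\equiv I\pmod{4\cdot3^m}$ and $\Theta\equiv-I\pmod{5^m}$. Put $\gamma=(1,\Theta)$.

By (7), $\gamma-1=(0,\Theta-I)$ lies in $3^m\mathbb Z[D]$. In particular, $\gamma\in\mathbb Z[D]$. Also, $\gamma-z=(0,\Theta+I)$ lies in $\tfrac{5^m}{4}\mathbb Z[D]\cap\mathbb Z[D]=5^m\mathbb Z[D]$. The matrix $\Theta^{-1}$ satisfies the same congruences, so the same conclusions hold for $\gamma^{-1}$. □
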